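# How Much Can Multi-Step Inertia Gain? Matching Bounds for Null Point and Demimetric Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare $s$-step inertial methods with methods that keep all past operator values. All methods start at the origin and form linear combinations of stored vectors and operator values, with unrestricted real coefficients. First, we construct one inverse strongly monotone operator, the gradient of a smooth convex function on $\ell^2$, on which a suitable full-memory method converges linearly while, for every $s$, no $s$-step method converges faster than $t^{-(6s+10)}$. Second, for each $s$ we construct a 19-Lipschitz demimetric mapping on which the shrinking projection method has error $2^{-t}$ while no $s$-step method converges faster than $t^{-1024(s+1)}$. Both exponents have the right order in $s$. Indeed, on Lipschitz operators and in exact arithmetic, an $s$-step method can reproduce $n$ steps of a full-memory method with given coefficients, to any accuracy, in $s^2\,2^{O(1+n/s)}$ iterations.

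**Keywords** Multi-step inertia, split common null point problem, demimetric mapping, shrinking projection method, lower bound

**MSC(2010)** 47H05, 47H09, 47J25, 68Q17.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space, $I$ is its identity operator and $Fix(U)$ is the fixed point set of a mapping $U$. The split common null point problem of Byrne *et al.* [8], with a fixed point constraint added, asks for a point $p$ such that

$$\Psi_i(p)=0,\qquad \Delta_j(B_jp)=0,\qquad U_ip=p\qquad\text{for all } i,j, \tag{1.1}$$

where the $B_j$ are bounded linear operators.

In 2016, Liang [12] studied splitting methods with the multi-step extrapolation

$$w_t=q_t+\sum_{i=0}^{s-1}\xi_{i,t}(q_{t-i}-q_{t-i-1}). \tag{1.2}$$

In 2025, Abass [1] combined (1.2) with self-adaptive forward steps and a viscosity step to solve (1.1) for inverse strongly monotone $\Psi_i,\Delta_j$ and demimetric $U_i$. The extra inertial terms are meant to speed up the method, but the theorems of [1] give no rate. This suggests the following question.

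*On a given problem, and with the best possible parameters, how fast can a method with $s$ inertial terms be, compared with a method that forgets nothing?*

Linear examples cannot show a gap. For an affine operator with a zero, one inertial term reaches any given full-memory output in the same number of steps (Example 4.1). The classical oracle lower bounds [14] do not help either, since they slow down methods of every memory alike.

The closest earlier results that we know are of two kinds.

The first kind counts bits of memory in finite dimension. Marsden *et al.* [13] proved a tradeoff between memory and queries for nonsmooth convex minimization. Blanchard [6] showed, in a range of accuracies $\epsilon$, that deterministic methods with subquadratic memory need polynomially many queries in $1/\epsilon$ for feasibility problems with a separation oracle. Yu and Blanchard [18] obtained exponential tradeoffs at high accuracy. That model is not comparable with ours. It allows arbitrary encodings and queries, while ours allows exact real vectors and coefficients chosen with full knowledge of the problem.

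The second kind counts stored vectors. Kuruzov *et al.* [10] showed that exact subspace minimization, with a short window and slowly forgetting sums fixed in advance, fails to accelerate on smooth strongly convex functions. There the loss is in the dependence of a linear rate on the condition number.

In this paper we answer the question up to a constant factor in the exponent. In the worst case, $t$ iterations of an $s$-step method are worth only about $s\log t$ iterations with full memory, for large $t$.

- Theorem 3.1 proves this lower bound for one smooth convex gradient and all $s$ at once. The fast full-memory method is designed for the example.
- Theorem 3.2 proves it for a Lipschitz demimetric mapping depending on $s$. Here the fast method is the standard shrinking projection method.
- Theorem 3.3 gives the matching simulation for all Lipschitz operators.

The lower bounds cover every rule for choosing inertial parameters and stepsizes. The simulation uses very large coefficients, and its purpose is to show that the lower bounds are sharp.

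Several ideas are borrowed. Slow propagation under a tridiagonal matrix is classical [14]. Rank arguments on time intervals and their recursive use come from time–space tradeoffs for pebbling [11, 17], and nested time intervals also appear in [6]. The simulation adapts uncomputation [5] and the reuse of occupied registers [4, 7] to a nonlinear operator that can only be evaluated.

## 2. Preliminaries

**Definition 2.1.** An operator $\Psi:\mathcal H\to\mathcal H$ is $\mu$-inverse strongly monotone if
$$\langle \Psi x-\Psi y,x-y\rangle\ge\mu\|\Psi x-\Psi y\|^2\qquad\text{for all }x,y.$$
A mapping $U$ with $Fix(U)\ne\emptyset$ is $\eta$-demimetric [15], where $\eta<1$, if
$$\langle x-p,x-Ux\rangle\ge\tfrac{1-\eta}{2}\|x-Ux\|^2\qquad\text{for all }x\in\mathcal H,\ p\in Fix(U).$$
The operator $I-U$ is demiclosed at $0$ if $y_k\rightharpoonup y$ and $y_k-Uy_k\to0$ imply $Uy=y$.

Below, $G$ stands for $\Psi$ or for $I-U$, and $s\ge1$ is an integer.

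**Definition 2.2.** An *$s$-step method* for $G$ is a sequence with $q_t=0$ for $t\le0$ and

$$w_t=\sum_{i=0}^s\xi_{i,t}\,q_{t-i},\qquad q_{t+1}=\sum_{i=0}^s\zeta_{i,t}\,q_{t-i}-\gamma_tG(w_t),\qquad t\ge0. \tag{2.1}$$

The coefficients are arbitrary real numbers and may depend on $G$ in any way.

More generally, a *method with memory $m$* consists of subspaces $V_t$ and points $w_t,q_t\in V_t$ such that

$$V_0=\{0\},\qquad \dim V_t\le m,\qquad V_{t+1}\subset V_t+\mathbb R\,G(w_t). \tag{2.2}$$

A *full-memory method* has operator values $g_n$ and outputs $y_n$ given by

$$g_n=G\Big(\sum_{i<n}\alpha_{ni}g_i\Big),\qquad y_n=\sum_{i<n}\beta_{ni}g_i,\qquad n\ge0. \tag{2.3}$$

An $s$-step method has memory $s+1$. Condition (2.2) also allows the stored vectors to be old operator values or running sums with adaptive weights.

**Remark 2.1.** Consider (1.1) with one operator of each kind, where $(\Psi_1,\Delta_1,U_1)$ is $(\Psi,0,I)$ or $(0,0,U)$. Start Algorithms 3.1 and 3.2 of [1] at the origin, with the contraction $\phi=\kappa I$. After a shift of index they are 1-step and $s$-step methods, whatever their other parameters. Some restriction on $\phi$ is needed in any lower bound, since $\phi$ could be the constant mapping onto the solution.

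For a $(-1)$-demimetric $U$, the *shrinking projection method* is

$$x_0=0,\qquad x_n=P_{C_n}(0),\qquad C_n=\bigcap_{i<n}\big\{z:\langle x_i-z,G x_i\rangle\ge\|Gx_i\|^2\big\}. \tag{2.4}$$

This is the method of [16], in the form of [3], applied to the quasi-nonexpansive mapping $2U-I$. By the optimality conditions for projection onto a polyhedron, each run of (2.4) has the form (2.3).

**Lemma 2.1** ([2]). *If $F:\mathcal H\to\mathbb R$ is convex and differentiable and $\nabla F$ is $L$-Lipschitz, then $\nabla F$ is $\frac1L$-inverse strongly monotone.*

**Lemma 2.2** (Cauchy's determinant). *Every square submatrix of $\big(\frac1{n+i}\big)_{n\ge1,\,i\ge0}$ is nonsingular.*

## 3. Main result

Both examples live in the space
$$\mathcal H=\bigoplus_{j\ge0}\mathbb R^{2^{j+2}}\cong\ell^2 .$$
We call the $j$-th summand *row $j$*. Let $M$ act on each row as the matrix $\frac14\operatorname{tridiag}(-1,2,-1)$. Then $0\preceq M\preceq I$, and $M$ is positive definite on each row. Thus $\|x\|_M=\langle Mx,x\rangle^{1/2}$ is a norm. Any linear functional that depends on finitely many rows is bounded in this norm.

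Let $u_j$ be the unit vector that equals $2^{-(j+1)/2}$ on the middle $2^{j+1}$ entries of row $j$ and vanishes elsewhere. Let $\pi_j(x)$ be $2^{-(j+1)/2}$ times the sum of the entries of $x$ in row $j$. Then

$$\pi_j(u_j)=1,\qquad \pi_j(u_l)=0\ \ (l\ne j),\qquad \sum_j\pi_j(x)^2\le2\|x\|^2. \tag{3.1}$$

Given a sequence $1=\varepsilon_0>\varepsilon_1>\cdots$ tending to $0$, put

$$c_j=(\varepsilon_j^2-\varepsilon_{j+1}^2)^{1/2},\qquad p=\sum_{j\ge0}c_ju_j,\qquad x_n=\sum_{j<n}c_ju_j .$$

Then $\|x_n-p\|=\varepsilon_n$. Our operators agree with $M(x-p)$ except near the points $x_n$, where they reveal an extra direction.

**Assumption 1.** There are vectors $e_n$ and pairwise disjoint sets $\mathcal N_n$, $n\ge0$, such that:

(A1) $\operatorname{span}\{e_0,\dots,e_n\}=\operatorname{span}\{u_0,\dots,u_n\}$ for every $n$;

(A2) $\pi_{n-1}(x)\neq0$ for $x\in\mathcal N_n$ and $n\ge1$;

(A3) $G(x)\in M(\operatorname{span}\{x,p,x_n\})+\mathbb Re_n$ for $x\in\mathcal N_n$, and $G(x)=M(x-p)$ outside $\bigcup_n\mathcal N_n$.

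Fix a method with memory $m$ and a time $t\ge1$. Put

$$h=\lfloor\log_2t\rfloor+1,\qquad Z=\{x:\pi_j(x)=0\text{ for all }j\ge h\}.$$

The method *visits* $n$ at time $\tau$ if $w_\tau\in\mathcal N_n$. An *interval* is a nonempty set $J$ of consecutive times in $\{0,\dots,t-1\}$. We write $K(J)$ for the set of indices visited during $J$.

**Lemma 3.1.** *Suppose Assumption 1 holds, and let $J=\{\sigma,\dots,\sigma'\}$ be an interval. Then*

$$V_\tau\subset V_\sigma+\operatorname{span}\{e_n:n\in K(J)\}+Z\qquad(\sigma\le\tau\le\sigma'+1). \tag{3.2}$$

**Proof.** Let $j\ge h$, so that $2^j>t$. The vectors $p,x_n,e_n$ vanish on the first and last $2^j$ entries of row $j$. Since $M$ is tridiagonal, (A3) and induction show that every vector of $V_\tau$, $\tau\le t$, vanishes on the first and last $2^j-\tau$ entries of that row.

The sum of the entries of $Mz$ in a row is one quarter of the sum of the two end entries of $z$. Hence $M$ maps $\operatorname{span}\{w_\tau,p,x_n\}$ into $Z$. So $G(w_\tau)\in Z+\mathbb Re_n$ if $n$ is visited at time $\tau$, and $G(w_\tau)\in Z$ if no index is visited. Now apply (2.2). □

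For an integer $d$, divide the indices into blocks $D_\ell=\{\ell d,\dots,\ell d+d-1\}$, $\ell\ge0$.

**Lemma 3.2.** *Suppose Assumption 1 holds. Let $2\le k\le d$ and $N=2hd$. Assume that for $h\le\ell\le 2h-2$, every interval $J$ with $K(J)\subset\{0,\dots,N-1\}$ satisfies*

$$|K(J)\cap D_{\ell+1}|\ge k\quad\Longrightarrow\quad|K(J)\cap D_\ell|\ge2k. \tag{3.3}$$

*Then $\pi_j(q_t)=0$ for all $j\ge N$, and $\|q_t-p\|\ge\varepsilon_N/\sqrt2$.*

**Proof.** Suppose that some index $\ge N$ is visited before time $t$, and let $\tau^*$ be the first such time.

We claim that each $n$ with $h\le n<N$ is visited before $\tau^*$. Let $\tau\le\tau^*$ be the first time at which an index $n'\ge n$ is visited. By Lemma 3.1,
$$w_\tau\in Z+\operatorname{span}\{e_i:i<n\},$$
so $\pi_j(w_\tau)=0$ for all $j\ge n$. By (A2), $n'=n$. This also gives $\tau<\tau^*$ and proves the claim. In particular, all of $D_{2h-1}$ is visited before $\tau^*$.

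Next, let $h\le\ell\le2h-1$. We show that an interval which ends before $\tau^*$ and visits at least $k$ indices of $D_\ell$ has at least $k2^{\ell-h}$ elements. This holds for $\ell=h$, since at most one index is visited at a time. If an interval visits $k$ indices of $D_{\ell+1}$, then it visits $2k$ indices of $D_\ell$ by (3.3). Cut it just after the $k$-th distinct index of $D_\ell$ appears. Both parts visit at least $k$ indices of $D_\ell$, which completes the induction.

It follows that $t>\tau^*\ge k2^{h-1}\ge2^h>t$, a contradiction. So only indices below $N$ are visited before time $t$. Lemma 3.1 now gives $\pi_j(q_t)=0$ for $j\ge N$. By (3.1),
$$2\|q_t-p\|^2\ge\sum_{j\ge N}c_j^2=\varepsilon_N^2. \qquad □$$

We first treat the null point problem.

**Theorem 3.1.** *Let $1=\varepsilon_0>\varepsilon_1>\cdots$ tend to $0$. There is a convex $C^2$ function $F$ on $\ell^2$ whose gradient $\Psi$ is $\frac23$-inverse strongly monotone, has a unique zero $p$, with $\|p\|=1$, and has the following properties.*

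*(i) Some full-memory method satisfies $\|y_{2n+1}-p\|=\varepsilon_n$ for all $n\ge0$.*

*(ii) For every $s\ge1$, every method with memory $s+1$ satisfies*

$$\|q_t-p\|\ge\tfrac1{\sqrt2}\,\varepsilon_{(6s+10)(\lfloor\log_2t\rfloor+1)}\qquad(t\ge1).$$

**Proof.** *Construction.* Define $e_0,e_1,\dots$ by the triangular system

$$x_n=\sum_{i<n}\frac{e_i}{n+i},\qquad n\ge1. \tag{3.4}$$

Then (A1) holds. For $i<N$, let $\lambda_i^N(x)$ be the coefficient of $e_i$ when $\sum_{j<N}\pi_j(x)u_j$ is written in the basis $e_0,\dots,e_{N-1}$. By (A1), $\lambda^N_i$ is a linear combination of $\pi_i,\dots,\pi_{N-1}$. Moreover,

$$\lambda_i^N(e_l)=0\quad(l<N,\ l\ne i),\qquad \lambda_i^N(x_n)=\frac1{n+i}\quad(i<n\le N). \tag{3.5}$$

By Lemma 2.2, there is $\kappa_N>0$ such that every square submatrix of $(\frac1{n+i})_{1\le n\le N,\,0\le i<N}$ stays nonsingular when each entry changes by at most $\kappa_N$. Choose $\delta_n\in(0,1)$ so that:

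(a) $2\delta_n$ is smaller than the $\|\cdot\|_M$-distance from $x_n$ to $\{p\}\cup\{x_l:l\ne n\}$;

(b) $\|z\|_M\le\delta_n$ implies $|\pi_j(z)|<c_j$ for all $j\le n$;

(c) $\|z\|_M\le\delta_n$ implies $|\lambda_i^N(z)|\le\kappa_N$ for all $i<N\le2n$.

The distance in (a) is positive because the $x_l$ are distinct and converge to $p\ne x_n$. Conditions (b) and (c) involve finitely many functionals, each depending on finitely many rows. So such a choice exists.

Put $\mathcal N_n=\{x:\|x-x_n\|_M\le\delta_n\}$. By (a), these sets are disjoint and do not contain $p$. By (b), they satisfy (A2).

Take $\chi\in C^\infty(\mathbb R)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and set

$$f_n(x)=\langle e_n,x-x_n\rangle\,\chi\big(\|x-x_n\|_M^2/\delta_n^2\big).$$

This function vanishes outside $\mathcal N_n$, and $\langle e_n,\cdot\rangle$ is bounded in $\|\cdot\|_M$. By the product rule, there is $L_n>0$ such that for all $x,z$,
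$$|f_n(x)|\le L_n,\qquad \|\nabla f_n(x)\|\le L_n,\qquad|\langle\nabla^2f_n(x)z,z\rangle|\le L_n\|z\|_M^2 .$$
Define

$$F(x)=\tfrac12\|x-p\|_M^2+\sum_{n\ge0}\theta_nf_n(x),\qquad \theta_n=2^{-n-2}/L_n .$$

Then $F$ is $C^2$ and

$$\tfrac12M\preceq\nabla^2F(x)\preceq\tfrac32M. \tag{3.6}$$

So $F$ is strictly convex, and $p$ is the only zero of $\Psi=\nabla F$. By Lemma 2.1, $\Psi$ is $\frac23$-inverse strongly monotone. Since $\nabla f_n(x)\in\mathbb Re_n+\mathbb R\,M(x-x_n)$, condition (A3) holds for $G=\Psi$. Nothing in this construction depends on $s$.

*Proof of (i).* We have $\Psi(x_n)=M(x_n-p)+\theta_ne_n$. The set $\bigcup_n\mathcal N_n$ is bounded in $\|\cdot\|_M$, and $\Psi(0)\neq0$. So for a large multiple $v$ of $\Psi(0)$,
$$\Psi(v)+\Psi(-v)=-2Mp.$$
The three evaluations at $0,v,-v$ therefore give $Mp$, $e_0$ and $x_1$ as linear combinations.

Suppose that $x_n$, $n\ge1$, is available. By (b), $\pi_0>-c_0$ on every $\mathcal N_l$, while $\pi_0(-x_n)=-c_0$. Hence
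$$\Psi(x_n)+\Psi(-x_n)=-2Mp+\theta_ne_n .$$
Two more evaluations thus give $e_n$, and then $x_{n+1}$ by (3.4). So we can take $y_{2n+1}=x_n$.

*Proof of (ii).* Put $m=s+1$, $k=m+1$, $d=3k-1=3s+5$ and $N=2hd$. Suppose that (3.3) fails for some $\ell$ and an interval $J$ starting at $\sigma$. Then $J$ visits $k$ distinct indices $n_1,\dots,n_k\in D_{\ell+1}$, at points $w^{(1)},\dots,w^{(k)}$. It also misses at least $d-(2k-1)=k$ indices $i_1,\dots,i_k\in D_\ell$. Consider the $k\times k$ matrix
$$\big(\lambda^N_{i_{a'}}(w^{(a)})\big)_{a,a'} .$$

Each functional $\lambda^N_{i_{a'}}$ vanishes on $Z$, because $i_{a'}\ge h$. By (3.5), it also vanishes on $e_l$ for $l\in K(J)$. So by (3.2) the matrix has rank at most $\dim V_\sigma\le m<k$.

On the other hand, $i_{a'}<n_a<N\le2n_a$. By (3.5) and (c), each entry is within $\kappa_N$ of $1/(n_a+i_{a'})$. So the matrix is nonsingular. This contradiction proves (3.3), and Lemma 3.2 gives (ii). □

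For the fixed point problem, the same gap occurs against a standard method. To keep the Lipschitz constant independent of $s$, the sets $\mathcal N_n$ must be large. We therefore replace the Cauchy matrix by a Hadamard matrix, whose rank properties survive errors of constant relative size.

**Theorem 3.2.** *For every $s\ge1$ there is a $19$-Lipschitz, $(-1)$-demimetric mapping $U$ on $\ell^2$ such that $I-U$ is demiclosed at $0$, $Fix(U)=\{p\}$ with $\|p\|=1$, and the following hold.*

*(i) The shrinking projection method (2.4) satisfies $\|x_n-p\|=2^{-n}$ for all $n\ge0$.*

*(ii) Every method with memory $s+1$ for $G=I-U$ satisfies*

$$\|q_t-p\|\ge\tfrac1{\sqrt2}\,(2t)^{-1024(s+1)}\qquad(t\ge1).$$

**Proof.** *Construction.* Take $\varepsilon_n=2^{-n}$, so that $c_n=\frac{\sqrt3}2\,2^{-n}$. Put $m=s+1$, and let $d$ be the power of two with $256m\le d<512m$. Let $Q$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$, for example a normalized Sylvester–Hadamard matrix. Its indices are read modulo $d$. Define

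$$e_j=u_j\quad(j\in D_0),\qquad e_j=u_j-\sum_{i\in D_\ell}Q_{ji}e_i\quad(j\in D_{\ell+1}).$$

Then $e_j-u_j\in\operatorname{span}\{u_i:i<j\}$, so (A1) holds. Put

$$\Lambda_\ell(x)=\Big(\pi_i(x)+\sum_{j\in D_{\ell+1}}Q_{ji}\pi_j(x)\Big)_{i\in D_\ell}. \tag{3.7}$$

If $x$ is a finite combination of the $u_j$, then $\Lambda_\ell(x)$ lists the coefficients of $e_i$, $i\in D_\ell$, in $x$. By (3.1), $\|\Lambda_\ell\|\le2$.

Let $\mathcal N_n$ be the closed ball with centre $x_n$ and radius $r_n=2^{-n}/16$. These balls are disjoint, since $\|x_{n'}-x_n\|\ge c_n>r_n+r_{n'}$ for $n'>n$. They satisfy (A2), since $c_{n-1}>\sqrt2\,r_n$.

Let $P_n$ be the orthogonal projection onto $\mathbb Re_n$, and let $\chi_n(x)=\max\{0,1-\|x-x_n\|/r_n\}$. Define

$$G(x)=M(x-p)+\sum_{n\ge0}\chi_n(x)(P_n-M)(x-p),\qquad U=I-G. \tag{3.8}$$

Condition (A3) holds. Also $\langle e_n,p-x_n\rangle=c_n$, so

$$G(x_n)=-c_ne_n/\|e_n\|^2\neq0. \tag{3.9}$$

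*Properties of $U$.* We have $\|P_n-M\|\le1$, and $\|x-p\|\le17r_n$ on $\mathcal N_n$. So the $n$-th summand in (3.8) is 18-Lipschitz on $\mathcal N_n$, and it vanishes on the boundary of this ball and outside it. Splitting a segment where it leaves the balls containing its endpoints shows that the whole sum is 18-Lipschitz. Since $\|M\|\le1$ and $\|I-M\|\le1$, both $G$ and $U$ are 19-Lipschitz.

Put $\chi=\sum_n\chi_n$, so that $0\le\chi\le1$. Then $G(x)=A_x(x-p)$, where $A_x$ is self-adjoint and $(1-\chi(x))M\preceq A_x\preceq I$. Hence

$$\langle Gx,x-p\rangle\ge\|Gx\|^2,\qquad \langle Gx,x-p\rangle\ge(1-\chi(x))\|x-p\|_M^2. \tag{3.10}$$

We have $\chi(x)=1$ only at the points $x_n$. So (3.9) and (3.10) show that $Fix(U)=\{p\}$ and that $U$ is $(-1)$-demimetric.

Now let $y_k\rightharpoonup y$ and $Gy_k\to0$. If $\chi(y_k)\not\to1$, then (3.10) gives $\|y_k-p\|_M\to0$ along a subsequence, and $y=p$ by weak lower semicontinuity. If $\chi(y_k)\to1$, then $\|y_k-x_{n_k}\|\to0$ for suitable $n_k$. By (3.9) and continuity, no value of $n_k$ occurs infinitely often. So $x_{n_k}\to p$, and again $y=p$. Thus $I-U$ is demiclosed at $0$.

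*Proof of (i).* By (3.9), the half-space that $x_i$ contributes to (2.4) is $\{z:\langle e_i,z-p\rangle\ge0\}$. For $i<n$ we have $\langle e_i,x_n-p\rangle=0$, so $x_n\in C_n$. Write $x_n=\sum_{i<n}a_{ni}e_i$. By (3.7),
$$a_{ni}\ge c_i-d^{-1/2}\sum_{j>i}c_j=(1-d^{-1/2})c_i>0 .$$
Therefore, for $z\in C_n$,
$$\langle x_n,z-x_n\rangle=\sum_{i<n}a_{ni}\langle e_i,z-p\rangle\ge0 .$$
This says that $x_n=P_{C_n}(0)$. By induction, (2.4) generates exactly the points $x_n$.

*Proof of (ii).* We check (3.3) with $k=2m$. Let $\ell\ge h$. Suppose that an interval $J$ starting at $\sigma$ visits indices $n_1<\dots<n_{2m}$ of $D_{\ell+1}$, at points $w^{(1)},\dots,w^{(2m)}$, but visits fewer than $4m$ indices of $D_\ell$. For $1\le a<2m$, put

$$z_a=x_{n_{a+1}}-x_{n_a},\qquad v_a=\Lambda_\ell(z_a)/\|z_a\| .$$

The $z_a$ are combinations of disjoint sets of vectors $u_j$ with $j\in D_{\ell+1}$. Since $Q$ is orthogonal, the $v_a$ are orthonormal. Also $\|z_a\|\ge c_{n_a}$ and $\sum_{j\ge n_a}c_j=2c_{n_a}$, so every entry of $v_a$ has modulus at most $2/\sqrt d$.

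Let $\Pi$ set the coordinates in $K(J)\cap D_\ell$ to zero. Then

$$\|v_a-\Pi v_a\|\le2\sqrt{4m/d}\le\tfrac14 .$$

The map $\Pi\Lambda_\ell$ vanishes on $Z$ and on each $e_n$ with $n\in K(J)$. By (3.2), all the vectors $\Pi\Lambda_\ell(w^{(a)})$ lie in the subspace $Y=\Pi\Lambda_\ell(V_\sigma)$, which has dimension at most $m$. Furthermore,

$$\Big\|\Pi v_a-\frac{\Pi\Lambda_\ell(w^{(a+1)}-w^{(a)})}{\|z_a\|}\Big\|\le\frac{2(r_{n_a}+r_{n_{a+1}})}{c_{n_a}}\le\frac{\sqrt3}8<\frac14 .$$

So each $v_a$ is within $\frac12$ of $Y$. By Bessel's inequality,

$$\tfrac34(2m-1)\le\sum_a\|P_Yv_a\|^2\le\dim Y\le m,$$

which is false for $m\ge2$. Thus (3.3) holds, and Lemma 3.2 gives $\|q_t-p\|\ge2^{-2hd}/\sqrt2$. Since $2^h\le2t$ and $2d<1024m$, this proves (ii). □

We now show that the order $s\log t$ in these bounds is attained. Fix the coefficients in (2.3) and a number $L>0$. Let $\mathcal G_L$ be the class of $L$-Lipschitz operators with $\|G(0)\|\le L$ on a Hilbert space. Each $g_n$ is bounded uniformly over $\mathcal G_L$. Let $E_n$ denote the linear combinations of $g_0,\dots,g_{n-1}$ with coefficients independent of $G$.

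Put $b=\lceil s/2\rceil$, and use $2b-1\le s$ vector registers $R_1,\dots,R_{2b-1}$. A *program* is a finite list of instructions of two kinds, with scalars independent of $G$:

- multiply a register by a scalar;
- evaluate $G$ at one register and add scalar multiples of the result to the registers.

The *cost* of a program is its number of evaluations.

Our aim is to add a vector $z_i\in E_{n+b}$ to $R_i$ for $b\le i\le 2b-1$, without losing what the registers already hold. Write $\bar g_l=g_{n+l-1}$ for $1\le l\le b$. Then

$$\bar g_l=G\Big(o_l+\sum_{i<l}a_{li}\bar g_i\Big),\qquad z_i=z_i'+\sum_{l=1}^b\mu_{il}\bar g_l,$$

with $o_l,z_i'\in E_n$ and scalars $a_{li},\mu_{il}$.

**Algorithm 3.1.** Adding vectors to occupied registers.

**Initialization:** Choose a small $\eta>0$ and multiply all registers by $\eta$.

**Step 1:** Add $o_l$ to $R_l$ for $1\le l\le b$.

**Step 2:** For $l=1,\dots,b$, compute $\tilde g_l=G(R_l)$. Add $a_{il}\tilde g_l$ to $R_i$ for $l<i\le b$, and add $\eta\mu_{il}\tilde g_l$ to $R_i$ for $i\ge b$.

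**Step 3:** For $l=b-1,\dots,1$, subtract $a_{il}G(R_l)$ from $R_i$ for $l<i\le b$.

**Step 4:** Subtract $o_l$ from $R_l$ for $1\le l\le b$. Then divide all registers by $\eta$.

**Step 5:** Add $z_i'$ to $R_i$ for $i\ge b$.

**Lemma 3.3.** *Consider a map that adds prescribed elements of $E_{kb}$ to any $b$ of the registers and leaves the others unchanged. It is a limit of programs of cost*
$$T_k=(2b-1)(3^k-1)/2,$$
*uniformly over $G\in\mathcal G_L$ and over bounded sets of register contents.*

**Proof.** The case $k=0$ is trivial. Assume the statement for $k$, put $n=kb$, and relabel the target registers as $R_b,\dots,R_{2b-1}$.

First run Algorithm 3.1 with exact additions in Steps 1, 4 and 5. For $l<b$, the register $R_l$ does not change between its evaluation in Step 2 and its evaluation in Step 3. So Step 3 cancels the terms $a_{il}\tilde g_l$ exactly. The net effect is to leave $R_i$ unchanged for $i<b$, and to add $z_i'+\sum_l\mu_{il}\tilde g_l$ to $R_i$ for $i\ge b$.

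By induction on $l$, the argument of $G$ in Step 2 is $o_l+\sum_{i<l}a_{li}\bar g_i+O(\eta)$. Hence $\tilde g_l=\bar g_l+O(\eta)$, with the required uniformity. So the net effect tends to the desired map as $\eta\to0$.

Now fix $\eta$. Each step is Lipschitz and maps bounded sets to bounded sets, uniformly in $G$. So we may replace the additions in Steps 1, 4 and 5 by sufficiently accurate programs of cost $T_k$, and change the result as little as we wish. The total cost is $3T_k+2b-1=T_{k+1}$. □

**Theorem 3.3.** *Fix $s\ge1$, $L>0$, the coefficients of a full-memory method (2.3), and tolerances $\delta_k>0$. Put $b=\lceil s/2\rceil$. There are coefficients in (2.1) and integers $k(t)\ge0$, depending only on these data, such that for all $G\in\mathcal G_L$ and $t\ge1$,*

$$\|q_t-y_{bk(t)}\|\le\delta_{k(t)},\qquad 3^{k(t)}\ge\frac t{3(s+1)^2}.$$

*In particular, if a full-memory run on a Lipschitz operator satisfies $\|y_n-p\|\le C\rho^n$ for all $n$, where $C>0$ and $0<\rho<1$, then some $s$-step method satisfies*

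$$\|q_t-p\|\le2C\Big(\frac t{3(s+1)^2}\Big)^{-b\log_3(1/\rho)}\qquad(t\ge1). \tag{3.11}$$

**Proof.** Add an output register, initially zero, so that there are at most $s+1$ registers. In stage $k=1,2,\dots$, clear the working registers and use Lemma 3.3 to compute $y_{bk}$ to within $\delta_k/2$. At the end of the stage, copy the result to the output register.

It remains to put this process in the form (2.1). Regard each stored vector as a formal linear combination of the operator values returned so far. The choices below are made in this formal space, so they do not depend on $G$. We maintain the property that the span $X$ of the last $s+1$ iterates contains all registers. Scaling and copying preserve this property.

Consider an evaluation with result $g$. Let $V$ and $V'$ be the spans of the registers just before and just after it, and let $y\in V\cap V'$ be the output register. We have $V'\subset V+\mathbb Rg$ and $\dim V'\le s+1$. Since $s\ge1$, there is a subspace $W\subset V\cap V'$ that contains $y$, has dimension at most $s$, and has codimension at most one in $V'$.

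Let $X^-$ be the span of the last $s$ iterates. As long as $W\not\subset X^-$, take the next iterate in $W\setminus X^-$, using $\gamma_t=0$. This leaves $X$ unchanged. The iterates added in this way are independent elements of $W$, so after at most $s$ of them we have $W\subset X^-$.

Then take as the next iterate a vector $z$ with $W+\mathbb Rz=V'$. This is a step of the form (2.1), because the evaluation point lies in $X$ and $z\in X+\mathbb Rg$. Afterwards the span of the last $s+1$ iterates contains $V'$, as required.

Each new iterate was chosen from a dense subset of $W$ or of $V'$, and both spaces contain $y$. The finitely many operator values involved are bounded uniformly over $\mathcal G_L$. So during stage $k+1$ we can keep all new iterates within $\delta_k/2$ of $y$, and hence within $\delta_k$ of $y_{bk}$.

If $q_t$ is produced in stage $k+1$, put $k(t)=k$. Each evaluation uses between $1$ and $s+1$ iterations, so
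$$t\le(s+1)\sum_{j\le k+1}T_j\le(s+1)^23^{k+1}.$$
For (3.11), take the coefficients of the given run and $\delta_k=C\rho^{bk}$. □

The three theorems determine the order of the best exponent. For an operator $G$ with a unique zero $p$, let $\omega_s(G)$ be the supremum of all $\omega$ such that some $s$-step method satisfies $\|q_t-p\|=O(t^{-\omega})$.

**Corollary 3.1.**

*(i) The operator $\Psi$ of Theorem 3.1 with $\varepsilon_n=2^{-n}$ satisfies*
$$s/7\le\omega_s(\Psi)\le6s+10\qquad\text{for every }s\ge1 .$$
*A full-memory method converges linearly on $\Psi$, but no method with finite memory does.*

*(ii) On the same operator, $s$ of order $n/\log n$ is necessary and sufficient to reach accuracy $2^{-n}$ in a number of iterations polynomial in $n$.*

*(iii) Let $U$ be a Lipschitz $(-1)$-demimetric mapping with a unique fixed point, on which (2.4) has error at most $2^{-n}$ for all $n$. Then $\omega_s(I-U)\ge s/4$. For each $s$, some such $U$, which is 19-Lipschitz with $I-U$ demiclosed at $0$, has $\omega_s(I-U)\le1024(s+1)$.*

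**Proof.** The upper bounds on $\omega_s$ are Theorems 3.1(ii) and 3.2(ii).

In (i), repeating each output of the full-memory method once gives $\|y_n-p\|\le2\cdot2^{-n/2}$. Apply (3.11), and note that $\frac s2\log_3\sqrt2>\frac s7$. In (iii), apply (3.11) with $\rho=\frac12$, and note that $\frac s2\log_32>\frac s4$.

For (ii), Theorem 3.1 shows that accuracy $2^{-n}$ requires $(6s+10)\log_2(2t)\ge n-\frac12$. By (3.11), this accuracy is attained once $t\ge3(s+1)^22^{7(n+2)/s}$. □

## 4. Examples

Both examples are exact calculations. The first explains why linear test problems cannot reveal the gap.

**Example 4.1.** Let $G(x)=A(x-p)$ with $A$ linear. Every output of (2.3) satisfies $y_n-p=-r(A)p$ for a real polynomial $r$ of degree at most $n$ with $r(0)=1$. Factor $r$ into real factors $1+\alpha z$ and $1+\alpha z+\beta z^2$. A linear factor is realized by the step $q_{t+1}=q_t+\alpha G(q_t)$. A quadratic factor is realized by the two steps

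$$q_{t+1}=q_t-G(q_t),\qquad q_{t+2}=q_t+(\alpha+\beta)(q_t-q_{t+1})-\beta G(q_{t+1}).$$

So for each $n$, some 1-step method reaches $y_n$ in at most $n$ iterations. By (3.6), the function in Theorem 3.1 has a Hessian between $\frac12$ and $\frac32$ times that of a quadratic, and yet this property fails for it by an exponential factor.

**Example 4.2.** The gap also appears in objective values. Take $F$ from Theorem 3.1 with $\varepsilon_n=2^{-n}$, and put $N=(6s+10)h$. For a method with memory $s+1$, Lemma 3.2 gives $\pi_N(q_t)=0$. So row $N$ of $q_t-p$ has squared norm at least $c_N^2/2=\frac38\,4^{-N}$. The least eigenvalue of $M$ on this row is
$$\sin^2\frac{\pi}{2(2^{N+2}+1)}\ge\frac{4^{-N}}{25}.$$
By (3.6),

$$F(q_t)-F(p)\ge\tfrac14\|q_t-p\|_M^2\ge\tfrac3{800}\,(2t)^{-(24s+40)} .$$

The full-memory method, in contrast, satisfies $F(y_{2n+1})-F(p)\le\frac34\,4^{-n}$.

## 5. Conclusion

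For methods that start at the origin and work by linear combinations, we have determined up to constant factors how the best convergence exponent depends on the number of inertial terms. If a full-memory method converges at a given linear rate on a Lipschitz operator, then $s$ inertial terms can achieve a polynomial rate with exponent proportional to $s$. In general they can achieve no more, even for one inverse strongly monotone operator or one demimetric mapping. In the setting of Remark 2.1, no choice of stepsizes, inertial parameters or viscosity weights in [1] removes this limit.

The simulation needs exact arithmetic and the coefficients of the simulated run, so it is not a practical algorithm. We have not determined the best constants in the exponents, nor what numerically stable $s$-step methods can attain.
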